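# On Matching the Optimum of Weakly Modular Functions: Optimal Sparsity–Accuracy Trade-offs and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone set function is *weakly modular* if its submodularity ratio $\gamma$ and supermodularity ratio $\beta$ are bounded away from zero. We ask how many elements an efficient algorithm needs to reach a $1-\epsilon$ fraction of the best value attainable with $k$ elements. The greedy bound, $\gamma^{-1}k\ln(1/\epsilon)$, diverges as $\epsilon\to0$. We show that $\lceil k/(\gamma\beta)\rceil$ elements reach the optimal value with no error, and we extend this to matroid constraints. We then determine the whole trade-off. When the ratios are bounded only on small sets, the optimal blow-up of $k$ is $\min\{\gamma^{-1}\ln(1/\epsilon),(1-\epsilon)/(\gamma\beta)\}$ whenever this exceeds one. When they are bounded on all sets, it is $(1-\epsilon^\beta)/(\gamma\beta)$ up to an additive $O(\gamma^{-1}\log\frac{2}{\gamma\beta})$. In the latter case, the factor $1/(\gamma\beta)$ remains exactly optimal for $\epsilon=0$ if $\gamma\beta\le1/2$ and $\beta<1$. All lower bounds are unconditional in the value oracle model.

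## 1 INTRODUCTION

Let $F:2^{[d]}\to\mathbb R$ be monotone with $F(\emptyset)=0$, and let $\mathrm{OPT}_k:=\max_{|S|\le k}F(S)$. Given a budget $s\ge k$ and an accuracy $\epsilon\in[0,1)$, we study the following problem:

$$\text{find } S\subseteq[d]\quad\text{such that}\quad |S|\le s\ \text{ and }\ F(S)\ge(1-\epsilon)\,\mathrm{OPT}_k. \tag{1}$$

We call $s/k$ the *blow-up*. The function $F$ is assumed to be *weakly modular* (WM): its *submodularity ratio* (SBR) is at least $\gamma$ and its *supermodularity ratio* (SPR) is at least $\beta$. Section 1.2 gives the definitions.

The greedy algorithm (Greedy) solves (1) with blow-up $\gamma^{-1}\ln(1/\epsilon)$ (Das and Kempe, 2018). This bound ignores SPR and says nothing about $\epsilon=0$. Greedy really does fail there. For vertex cover, where $\gamma=1$ and $\beta=1/2$, it can need a logarithmic blow-up (Johnson, 1974).

Sakaue (2018) asked what bounded SPR adds to bounded SBR. That paper showed that an SPR of about $1/2$ on small sets does not help to beat Greedy when $s=k$. It also showed how to buy accuracy with time exponential in $k$, instead of with sparsity. In both trade-offs the price diverges as $\epsilon\to0$. We show that weak modularity puts a finite price on zero error, and we determine that price.

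### 1.1 Our Contribution

We call $F$ *locally* WM if its ratios are bounded on sets of about the size of a solution, and *globally* WM if they are bounded on all sets. Fix $\gamma$, $\beta$, and $\epsilon$. Let $\sigma_{\rm loc}(\epsilon)$ be the infimum of all $\sigma\ge1$ for which some algorithm with $\mathrm{poly}(d)$ queries solves (1), with $s=\lceil\sigma k\rceil$ and with probability at least $1/2$, on every locally WM instance. Define $\sigma_{\rm glob}(\epsilon)$ in the same way for globally WM instances.

**Theorem 1.** *Let $\gamma,\beta\in(0,1]$ and $\epsilon\in[0,1)$. Then*

$$\sigma_{\rm loc}(\epsilon)=\max\left\{1,\ \min\left\{\frac1\gamma\ln\frac1\epsilon,\ \frac{1-\epsilon}{\gamma\beta}\right\}\right\}.$$

*If $\gamma\beta\le1/2$ and $\beta<1$, then $\sigma_{\rm glob}(0)=1/(\gamma\beta)$ and*

$$\frac{1-\epsilon^\beta}{\gamma\beta}\ \le\ \sigma_{\rm glob}(\epsilon)\ \le\ \frac{1-\epsilon^\beta}{\gamma\beta}+O\!\left(\frac1\gamma\log\frac2{\gamma\beta}\right),$$

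*where the implied constant is absolute.*

The expression $(1-\epsilon^\beta)/(\gamma\beta)$ tends to the greedy bound as $\beta\to0$ and to $1/(\gamma\beta)$ as $\epsilon\to0$.

**Algorithms.** In Section 3, we show that a primal–dual rule reaches $\mathrm{OPT}_k$ after $\lceil k/(\gamma\beta)\rceil$ steps, each as cheap as a step of Greedy. Under a matroid constraint, a union of $\lceil1/(\gamma\beta)\rceil$ independent sets reaches the optimal value. For globally WM functions, we give a greedy algorithm guided by a fractional solution, which attains the last bound of Theorem 1.

**Time–sparsity Trade-off.** In Section 4.1, we find the cost of zero error at a blow-up $\sigma<1/(\gamma\beta)$. For locally WM functions, the optimal exponent of $d$ in the number of queries is $\big(\frac{1-\gamma\beta\sigma}{1-\gamma\beta}+o(1)\big)k$.

**Hardness.** In Section 4.2, we prove the lower bounds. They show that the losses $1/\gamma$ and $1/\beta$ must multiply, even when both ratios are bounded on the whole domain.

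### 1.2 Notation and Definitions

We write $F(S\mid L):=F(S\cup L)-F(L)$, $F(j\mid L):=F(\{j\}\mid L)$, and $u_+:=\max\{u,0\}$. For a vector $x$, we let $x(S):=\sum_{j\in S}x_j$. The indicator vector of $S$ is $\mathbf 1_S$, and $S^*$ is a set of size $k$ with $F(S^*)=\mathrm{OPT}_k$. Algorithms access $F$ through value queries on arbitrary sets.

**SBR and SPR.** For disjoint $L,S\subseteq[d]$, consider the inequalities

$$\gamma\,F(S\mid L)\le\sum_{j\in S}F(j\mid L), \tag{SBR}$$

$$\beta\sum_{j\in S}F(j\mid L)\le F(S\mid L). \tag{SPR}$$

We say $F$ is *globally* $(\gamma,\beta)$-WM if both always hold. We say it is *locally* $(\gamma,\beta)$-WM, for given $k$ and $s$, if (SBR) holds when $|L|\le s$ and $|S|\le k$, and (SPR) holds when $|L\cup S|\le s$.

In the notation of Sakaue (2018), the global condition is $\gamma_d\ge\gamma$ and $\beta_d\ge\beta$. The condition $\gamma_s\ge\gamma$ and $\beta_s\ge\beta$ lies between the local and global ones. Hence its optimal zero-error blow-up is also $1/(\gamma\beta)$ when $\gamma\beta\le1/2$ and $\beta<1$.

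### 1.3 Related Work

Wolsey (1982) analyzed Greedy for submodular cover, and Das and Kempe (2018) extended the logarithmic bound to functions with bounded SBR. SPR is due to Bogunovic et al. (2018). Sakaue (2018) and a recent preprint (arXiv:2612.22912) use it to analyze greedy algorithms that add elements in batches.

The closest algorithmic work concerns covering with bounded frequency. If every point lies in at most $f$ sets, then set cover has an $f$-approximation (Bar-Yehuda and Even, 1981), and so does partial set cover (Bar-Yehuda, 2001; Gandhi et al., 2004). The factor $f$ is optimal under the Unique Games Conjecture (Khot and Regev, 2008). Ageev and Sviridenko (2004) obtained the ratio $1-(1-1/f)^f$ for maximum coverage by rounding an explicit LP. Fujito (1999) extended the primal–dual method to submodular cover. Our Algorithm 1 is the ascent phase of Fujito's algorithm, whose prefixes we analyze without submodularity.

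For $\ell_0$-constrained minimization with restricted condition number $\kappa$, the greedy blow-up is $O(\kappa\log(1/\epsilon))$ (Shalev-Shwartz et al., 2010). Liu and Barber (2020) and Axiotis and Sviridenko (2021, 2022) achieved $O(\kappa)$. Lin et al. (2026) ruled out any smaller power of $\kappa$ under a form of the Small-Set Expansion Hypothesis. Those algorithms rely on the underlying convex loss. Theorem 1 answers the corresponding question for general WM set functions.

For weakly submodular maximization under matroid constraints, Chen et al. (2018), Thiery and Ward (2022), and Fu et al. (2026) keep the constraint and lose a factor in value. We relax the constraint and lose no value.

Our local lower bound builds on Nemhauser and Wolsey (1978), as does the hardness result of Sakaue (2018). It contains the $1-e^{-\gamma}$ hardness of Harshaw et al. (2019) as a special case. Our global lower bound uses the smoothing idea from the symmetry-gap method of Vondrák (2013).

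## 2 APPLICATIONS

**Sums of Local Terms.** Let $F(S)=\sum_vF_v(S\cap N_v)$, where $|N_v|\le f$ and each $F_v$ is normalized and monotone with SBR at least $\gamma$. Every marginal gain of $F_v$ is at most the joint gain, so $F$ is globally $(\gamma,1/f)$-WM. Blow-up $f/\gamma$ therefore suffices for zero error. Examples include bounded-frequency coverage, facility location with at most $f$ useful sites per client, and their non-submodular variants. The algorithms do not need to know the decomposition.

**Feature Selection with Costs.** Let $F(S)=l(0)-\min_{\mathrm{supp}(x)\subseteq S}l(x)$, where $l$ is $\mu$-strongly convex and $\nu$-smooth on every set of $s+k$ coordinates. Let $b^{(L)}$ be the minimizer supported on $L$, and put $w_j=|\nabla l(b^{(L)})_j|^2$. For disjoint $L,S$ with $|L\cup S|\le s+k$, we have

$$2\mu F(S\mid L)\le w(S)\le2\nu F(S\mid L)$$

(Sakaue, 2018, Lemma A.1). The proof of Theorem 2 uses only inequalities of this form. With these weights in place of marginal gains, that theorem holds with $\mu/\nu$ in place of $\gamma\beta$, for arbitrary feature costs.

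## 3 ALGORITHMS

We first recall the standard estimate for Greedy. Suppose that $\tau\le F(L\cup T)$ and $T\ne\emptyset$. By (SBR), some element has marginal gain at least $\gamma(\tau-F(L))/|T|$. Hence

$$\text{each greedy step from }L\text{ onward multiplies }(\tau-F)_+\text{ by at most }1-\gamma/|T|. \tag{2}$$

In particular, $s$ steps give the ratio $1-e^{-\gamma s/k}$ for locally WM functions. The theorems of this section are proved in Appendix A.

### 3.1 Primal–Dual Algorithm

Greedy forgets earlier marginal gains. Algorithm 1 accumulates them and selects an element once its total reaches its cost $c_j>0$. For problem (1), all costs are one.

> **Algorithm 1** Primal–dual algorithm
>
> 1. Set $S\leftarrow\emptyset$ and $z\leftarrow0$. Repeat Steps 2–4 $s$ times, then return $S$.
> 2. Let $w_j=F(j\mid S)$ for $j\in[d]$. If $w=0$, return $S$.
> 3. Among the elements with $w_j>0$, let $j$ minimize $(c_j-z_j)/w_j$. Let $t$ be the minimum.
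> 4. Set $z\leftarrow z+tw$ and $S\leftarrow S\cup\{j\}$.

**Theorem 2.** *Let $F$ be locally $(\gamma,\beta)$-WM. Algorithm 1 makes $O(ds)$ queries. For every $T$ with $1\le|T|\le k$, its output satisfies*

$$F(S)\ge\min\{1,\ \gamma\beta\,c(S)/c(T)\}\,F(T).$$

*With unit costs, $F(S)\ge\min\{1,\gamma\beta s/k\}\,\mathrm{OPT}_k$.*

The selection rule does not depend on $k$, $\gamma$, or $\beta$. For a globally WM function, it therefore gives a single ordering of $[d]$ whose first $\lceil k/(\gamma\beta)\rceil$ elements reach $\mathrm{OPT}_k$, for all $k$ at once.

### 3.2 Matroid Constraints

The same blow-up suffices for every matroid.

**Theorem 3.** *Let $\mathcal M$ be a matroid of rank $k$ on $[d]$, given by an independence oracle, and let $t=\lceil1/(\gamma\beta)\rceil$. Suppose that $F$ takes values in $\{0,1,\dots,U\}$ and is locally $(\gamma,\beta)$-WM with $s=tk$. In deterministic time $\mathrm{poly}(d,t,\log U)$, we can find a union $S$ of $t$ independent sets such that $F(S)\ge F(I)$ for every independent set $I$.*

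The proof follows the round-or-cut scheme of Carr et al. (2000). After we select the large coordinates of a fractional point, (SPR) gives a linear lower bound on the remaining gain. Only this linear function has to be rounded.

### 3.3 Guided Greedy Algorithm

Greedy and Algorithm 1 together give the upper bound on $\sigma_{\rm loc}$. For globally WM functions, a better trade-off is possible.

**Theorem 4.** *Let $F$ be globally $(\gamma,\beta)$-WM and let $\epsilon\in(0,1)$. Given $k$, $\gamma$, $\beta$, and $\epsilon$, a deterministic algorithm with $\mathrm{poly}(d,\frac1{\gamma\beta},\log\frac1\epsilon)$ queries and real operations returns $S$ such that $F(S)\ge(1-\epsilon)\mathrm{OPT}_k$ and*

$$|S|\le k\left(\frac{1-\epsilon^\beta}{\gamma\beta}+O\!\left(\frac1\gamma\log\frac2{\gamma\beta}\right)\right).$$

The algorithm keeps a fractional guess $x$ of $\mathbf 1_{S^*}$ in $X:=\{x\in[0,1]^d: x([d])\le k\}$. Selecting $j$ helps in two ways: it closes a fraction $a_j$ of the gap to a target $\tau$, and it removes mass $x_j$ from the guess. A potential function balances these two effects. Set

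$$\delta=\frac{\gamma\beta}6,\qquad f=\frac{1+\delta}\beta,\qquad g=(1-2\delta)\gamma,\qquad q=\frac gf,\qquad C=\left\lceil\frac f{\gamma\delta}\right\rceil,$$

$$n_0=\left\lceil\frac{k(1-\epsilon^{1/f})}q\right\rceil,\qquad b=\left\lceil\frac{2k}\gamma\ln\Big(1+\frac{2C}{\gamma\delta}\Big)\right\rceil.$$

For $n$ remaining steps and remaining mass $m$, define

$$\Psi(n,m):=(1-qn/m)_+^f,$$

where $\Psi(0,m):=1$ for $m\ge0$ and $\Psi(n,0):=0$ for $n\ge1$.

> **Algorithm 2** Guided greedy algorithm with target $\tau$
>
> 1. Set $x\leftarrow0$.
> 2. Set $L\leftarrow\emptyset$, $n\leftarrow n_0$, and $m\leftarrow k$.
> 3. If $n=0$ or $F(L)\ge\tau$, return $L$.
> 4. Let $a_j=\min\{1,F(j\mid L)/(\tau-F(L))\}$ for $j\in[d]$. Let $Z$ consist of the $Ck$ elements outside $L$ with the largest $a_j$, or of all of them if fewer remain.
> 5. If $a(Z)>f$, extend $L$ by $b$ greedy steps and return it.
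> 6. If $\langle a,x\rangle<(1-\delta)\gamma$, replace $x$ by the Euclidean projection of $x+(\gamma\delta/d)a$ onto $X$, and restart from Step 2.
> 7. Let $j\in Z$ minimize $(1-a_j)\Psi(n-1,m-x_j)$. Add $j$ to $L$, set $n\leftarrow n-1$ and $m\leftarrow m-x_j$, and go to Step 3.

Step 5 handles the case where many elements have large gains. In that case, (SPR) implies that some set overshoots the target, so Greedy reaches the target quickly. Step 6 enforces the analogues of Wolsey's covering inequalities by perceptron-type updates. The target is found by binary search.

## 4 THEORETICAL PROPERTIES

### 4.1 Time–sparsity Trade-off

Below the blow-up $1/(\gamma\beta)$, partial enumeration restores zero error.

**Corollary 1.** *Let $F$ be locally $(\gamma,\beta)$-WM with $k\le s<k/(\gamma\beta)$, and let $r=\lceil(k-\gamma\beta s)/(1-\gamma\beta)\rceil$. Then (1) with $\epsilon=0$ can be solved with $O(sd^{r+1})$ queries.*

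*Proof.* For every $R$ of size $r$, run Algorithm 1 on $F(\cdot\mid R)$ for $s-r$ steps, and return the best resulting set. We have $r\le k$ and $\gamma\beta(s-r)\ge k-r$. By Theorem 2, any $R\subseteq S^*$ yields value at least $\mathrm{OPT}_k$. ∎

Theorem 5 below shows that this exponent is asymptotically optimal.

### 4.2 Hardness Results

Let $\alpha(\sigma):=\max\{1-e^{-\gamma\sigma},\gamma\beta\sigma\}$. An algorithm *achieves ratio $\alpha'$* on a class if, on every instance in the class, it returns with probability at least $1/2$ a set of size at most $s=\lceil\sigma k\rceil$ and value at least $\alpha'\,\mathrm{OPT}_k$.

**Theorem 5.** *Fix $\gamma,\beta\in(0,1]$, $\sigma\ge1$, $\rho\in(0,1)$, and $\eta>0$. Let $\sigma'=(\sigma-\rho)/(1-\rho)$. There is a constant $C_0$ such that, for all sufficiently large $k$ and all $d\ge C_0k$, achieving ratio*

$$\frac{\gamma\rho+(1-\rho)\,\alpha(\sigma')}{\gamma\rho+1-\rho}+\eta \tag{3}$$

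*on locally $(\gamma,\beta)$-WM functions requires at least $(d/(C_0k))^{\rho k}$ queries. This holds even if (SBR) is satisfied on all sets.*

Suppose that $\sigma<1/(\gamma\beta)$ and $\rho<(1-\gamma\beta\sigma)/(1-\gamma\beta)$. Then $\alpha(\sigma')<1$, so (3) is below one for small $\eta$. Thus the exponent in Corollary 1 is optimal up to $o(k)$. This is consistent with the fixed-parameter algorithm of Sakaue (2018), which needs (SPR) for $S$ of every size.

**Theorem 6.** *Fix $\gamma\in(0,1]$ and $\beta\in(0,1)$ with $\gamma\beta\le1/2$. Fix $1\le\sigma<1/(\gamma\beta)$ and $\eta>0$. Achieving ratio*

$$1-(1-\gamma\beta\sigma)^{1/\beta}+\eta$$

*on globally $(\gamma,\beta)$-WM functions with $d=\lfloor k/(\gamma\beta)\rfloor$ requires $2^{\Omega(d)}$ queries. If $\gamma=1$, the hard functions are submodular.*

*Proof sketch.* Hide a set $M$ of density $\gamma\beta$. Let $x$ and $y$ be the selected fractions of $M$ and of its complement, and consider

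$$1-(1-x)^\gamma(1-y)^{1/\beta-\gamma}.$$

The exponents sum to $1/\beta$, which gives (SPR). Both are at least $\gamma$, which gives (SBR). They are also proportional to the sizes of the two parts, so all elements have the same marginal gain when $x=y$. After smoothing, the function reveals nothing about $M$ near that line, and almost all queries fall there. Appendix B contains the full proofs of Theorems 5 and 6.

*Proof of Theorem 1.* The upper bounds follow from (2), Theorem 2, and Theorem 4.

If $1\le\sigma<\min\{\gamma^{-1}\ln(1/\epsilon),(1-\epsilon)/(\gamma\beta)\}$, then $\alpha(\sigma)<1-\epsilon$. Theorem 5 with small $\rho$ and $\eta$, and with $d=\lceil2C_0k\rceil$, gives an exponential lower bound.

If $1\le\sigma<(1-\epsilon^\beta)/(\gamma\beta)$, then $(1-\gamma\beta\sigma)^{1/\beta}>\epsilon$, so Theorem 6 applies. ∎

For fixed $\gamma$ and $\beta\to0$, it follows that

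$$\sigma_{\rm glob}(\epsilon)=(1+o(1))\max\left\{1,\frac{1-\epsilon^\beta}{\gamma\beta}\right\}\qquad\text{uniformly in }\epsilon.$$

Indeed, if $\ln(1/\epsilon)\le\beta^{-1/2}$, Greedy is within a factor $1+O(\sqrt\beta)$ of this value. Otherwise the main term is $\Omega(\beta^{-1/2}/\gamma)$ and dominates the additive one. At $\epsilon=e^{-1/\beta}$, the ratio $\sigma_{\rm glob}/\sigma_{\rm loc}$ tends to $1-1/e$. Thus whole-domain ratios save a constant factor at intermediate accuracy, although they save nothing at $\epsilon=0$.

## 5 CONCLUSION

We showed that blow-up $1/(\gamma\beta)$ suffices to match the optimum of a WM function, under cardinality and matroid constraints. For locally WM functions, we determined the sparsity–accuracy trade-off exactly and the zero-error query exponent asymptotically. For globally WM functions, two questions remain open. One is the exact zero-error blow-up when $\gamma\beta>1/2$ or $\beta=1$. The other is the true size of the additive term when $\epsilon>0$.

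## References

- Ageev, A. and Sviridenko, M. (2004). Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*
- Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *JMLR.*
- Axiotis, K. and Sviridenko, M. (2022). Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML.*
- Bar-Yehuda, R. (2001). Using homogeneous weights for approximating the partial cover problem. *J. Algorithms.*
- Bar-Yehuda, R. and Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms.*
- Bogunovic, I., Zhao, J., and Cevher, V. (2018). Robust maximization of non-submodular objectives. *AISTATS.*
- Carr, R., Fleischer, L., Leung, V., and Phillips, C. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *SODA.*
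- Chen, L., Feldman, M., and Karbasi, A. (2018). Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? *ICML.*
- Das, A. and Kempe, D. (2018). Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *JMLR.*
- Fu, S., Qiao, Y., Tao, D., Wan, Z., and Zhang, Q. (2026). Poisson exchange beyond submodularity. arXiv:2609.24569.
- Fujito, T. (1999). On approximation of the submodular set cover problem. *Oper. Res. Lett.*
- Gandhi, R., Khuller, S., and Srinivasan, A. (2004). Approximation algorithms for partial covering problems. *J. Algorithms.*
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. (2019). Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML.*
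- Johnson, D. S. (1974). Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.*
- Khot, S. and Regev, O. (2008). Vertex cover might be hard to approximate to within $2-\epsilon$. *J. Comput. Syst. Sci.*
- Lin, H., Mirrokni, V., and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
- Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference.*
- Nemhauser, G. and Wolsey, L. (1978). Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*
- Sakaue, S. (2018). On maximization of weakly modular functions: Guarantees of multi-stage algorithms, tractability, and hardness. arXiv:1805.11251.
- Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency.* Springer.
- Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*
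- Thiery, T. and Ward, J. (2022). Two-sided weak submodularity for matroid constrained optimization and regression. *COLT.*
- *Unified weakly modular function guarantees* (2026). arXiv:2612.22912.
- Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*
- Wolsey, L. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica.*

# Appendices

## A Algorithms

### A.1 Proof of Theorem 2

If the algorithm stops with $w=0$, then (SBR) gives $F(S)=F(S\cup T)\ge F(T)$, and both claims hold. So assume that it performs all $s$ steps and that $F(S)=\theta F(T)$ with $F(T)>0$ and $\theta<1$.

Let $L_i$ be the current set at the start of step $i$, and let $t_i\ge0$ be the value of $t$ in that step. The choice of $t_i$ keeps $z\le c$. A selected element $j$ has $z_j=c_j$ when it is selected, and it has weight zero afterward. At the end,

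$$z_j=\sum_it_iF(j\mid L_i)\qquad\text{for all }j\in[d].$$

Summing over $S$ and applying (SPR) to $L_i$ and $S\setminus L_i$, we obtain

$$c(S)=z(S)\le\frac1\beta\sum_it_i\big(F(S)-F(L_i)\big).$$

Summing over $T$ and applying (SBR) and monotonicity, we obtain

$$c(T)\ge z(T)\ge\gamma\sum_it_i\big(F(T)-F(L_i)\big).$$

Since $\theta<1$ and $F(L_i)\ge0$, we have $F(S)-F(L_i)\le\theta\,(F(T)-F(L_i))$. Hence $c(S)\le\theta\,c(T)/(\gamma\beta)$, which is the first claim. For the second, take $T=S^*$ and note that $c(S)=s$. ∎

### A.2 Proof of Theorem 3

Delete the loops of $\mathcal M$, and let $P$ be its independence polytope. We use three standard facts (Schrijver, 2003; Grötschel et al., 1988).

1. The independence polytope of a matroid is $\{x\ge0: x(A)\le\mathrm{rank}(A)\ \forall A\}$. Separation over it takes polynomial time.
2. Unions of $t$ independent sets form a matroid $\mathcal M^t$, in which $A$ has rank $\min_{B\subseteq A}(|A\setminus B|+t\,\mathrm{rank}(B))$. Independence in $\mathcal M^t$ can be tested in polynomial time.
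3. Start the central-cut ellipsoid method from a ball around $[0,1]^d$. After $O(d^2\log(2d)+d\log(1/v))$ cuts, it yields an ellipsoid of volume less than $v$ that contains every point of $[0,1]^d$ satisfying all the cuts. It can be implemented in polynomial time.

Run the ellipsoid method as follows. If the center $x$ is outside $P$, use a cut that is valid for $P$. Otherwise, let

$$L=\{j: tx_j\ge1\},\qquad w_j=F(j\mid L),\qquad y_j=\min\{1,tx_j\}.$$

By Facts 1 and 2, $y$ is a convex combination of independent sets of $\mathcal M^t$. All of them contain $L$, because $y_j=1$ on $L$. Compute an independent set $S\supseteq L$ of $\mathcal M^t$ with maximum weight $w(S)$. Since $w$ vanishes on $L$, we have $w(S)\ge\langle w,y\rangle=t\langle w,x\rangle$. By (SPR),

$$F(S)-F(L)\ge\beta t\langle w,x\rangle\ge\langle w,x\rangle/\gamma.$$

Record $S$ and apply the cut $\langle w,z\rangle\ge\langle w,x\rangle$. If $w=0$, stop instead. The output is the best recorded set.

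Let $I^*$ be an optimal independent set. We may assume $F(I^*)\ge1$. Suppose that every recorded set has value at most $F(I^*)-1$. Then (SBR) gives, at every center in $P$,

$$w(I^*)\ge\gamma\big(F(I^*)-F(L)\big)\ge\langle w,x\rangle+\gamma.$$

In particular, $w\ne0$. Let $\theta=\gamma/(dU)$. Since $w\ge0$ and $w(I^*)\le dU$, every point $z$ of $(1-\theta)\mathbf 1_{I^*}+\theta P$ satisfies

$$\langle w,z\rangle\ge w(I^*)-\gamma\ge\langle w,x\rangle.$$

This subset of $P$ therefore survives all cuts. Its volume is at least $\theta^d/d!$, because $P$ contains the standard simplex. This contradicts Fact 3 after $O(d^2\log(2dU/\gamma))$ cuts. ∎

### A.3 Proof of Theorem 4

The first lemma shows that Step 7 never increases the potential.

**Lemma A.1.** *Let $n\ge1$. Suppose that $a_j,x_j\in[0,1]$ for $j\in Z$ satisfy*

$$a(Z)\le f,\qquad \sum_{j\in Z}a_jx_j\ge g,\qquad x(Z)\le m.$$

*Then some $j\in Z$ satisfies $(1-a_j)\Psi(n-1,m-x_j)\le\Psi(n,m)$.*

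*Proof.* The hypotheses give $m\ge g\ge q$, $\max_ja_j\ge g/m$, and $\max_jx_j\ge q$. If $n=1$, Bernoulli's inequality gives $\Psi(1,m)\ge1-g/m\ge1-\max_ja_j$, as required.

Let $n\ge2$ and put $c=m-q(n-1)$. If some $x_j\ge c$, then $\Psi(n-1,m-x_j)=0$ and we are done. So assume that all $x_j<c$. Then $q<c$, which means $q<m/n$. If some $x_j\ge m/n$, then $(n-1)/(m-x_j)\ge n/m$, and again we are done.

It remains to consider the case where all $x_j<m/n$. On $[0,m/n)$, define

$$\varphi(u):=\frac{u(c-u)}{1-nu/m}=\frac mn\,u+(n-1)\Big(\frac mn-q\Big)\frac u{1-nu/m}.$$

This function is convex and increasing, with $\varphi(0)=0$ and $\varphi(q)=qm$. Apply Jensen's inequality with weight $a_j/f$ at $x_j$ and the remaining weight at $0$:

$$\sum_{j\in Z}a_j\varphi(x_j)\ge f\varphi(q)=gm.$$

Let $\theta_j:=g(1-nx_j/m)/(c-x_j)$. Then $\sum_{j\in Z}\theta_j\varphi(x_j)=g\,x(Z)\le gm$. Hence some $j$ with $x_j>0$ has $a_j\ge\theta_j$.

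The identity $m(c-x_j)-(m-qn)(m-x_j)=q(m-nx_j)$ and Bernoulli's inequality now give

$$\frac{\Psi(n,m)}{\Psi(n-1,m-x_j)}=\left(\frac{(m-qn)(m-x_j)}{m(c-x_j)}\right)^f=\Big(1-\frac{\theta_j}f\Big)^f\ge1-\theta_j\ge1-a_j.\qquad∎$$

**Lemma A.2.** *If $0<\tau\le\mathrm{OPT}_k$, Algorithm 2 restarts at most $kd/(\gamma\delta)^2$ times. It returns a set of size at most $n_0+b$ and value at least $(1-\epsilon)\tau$.*

*Proof.* The size bound is immediate. Write $\Delta=\tau-F(L)$.

*Restarts.* We have $a(S^*)\ge\gamma$. This is clear if $a_j=1$ for some $j\in S^*$, and otherwise it follows from (SBR). At a restart, therefore, $\langle a,\mathbf 1_{S^*}-x\rangle\ge\gamma\delta$. We also have $\|a\|_2^2\le d$, and projection onto $X$ does not increase the distance to $\mathbf 1_{S^*}$. So $\|x-\mathbf 1_{S^*}\|_2^2$ drops by at least $(\gamma\delta)^2/d$ at each restart. Its initial value is $k$.

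*Return in Step 5.* By (SPR), $F(Z\mid L)\ge\beta f\Delta$. That is, $F(L\cup Z)\ge\tau+\delta\Delta$.

For the analysis, perform $k$ greedy steps from $L\cup S^*$, whose value is at least $\tau$. By (2) with $T=Z$, the gap to $\tau+\delta\Delta$ becomes at most

$$\delta\Delta e^{-\gamma/C}\le\delta\Delta\Big(1-\frac\gamma{2C}\Big).$$

Thus some set $T'$ of size at most $2k$ satisfies $F(L\cup T')\ge\tau+\eta\Delta$, where $\eta=\gamma\delta/(2C)$.

Now apply (2) with $T=T'$ to the $b$ greedy steps of the algorithm. They leave a gap to $\tau+\eta\Delta$ of at most $(1+\eta)\Delta e^{-\gamma b/(2k)}\le\eta\Delta$. The returned set therefore has value at least $\tau$.

*Return in Step 3.* Whenever Step 7 is reached, we have $a(Z)\le f$. So every $j\notin Z$ has $a_j\le f/(Ck)$, and

$$\sum_{j\in Z}a_jx_j\ge(1-\delta)\gamma-f/C\ge g.$$

Also $x(Z)\le k-x(L)=m$, so Lemma A.1 applies. Adding $j$ multiplies $\Delta_+$ by $1-a_j$. Hence $\Delta_+\Psi(n,m)$ never increases between restarts. On return, either $\Delta\le0$, or $n=0$ and $\Delta\le\tau\Psi(n_0,k)\le\epsilon\tau$. ∎

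*Proof of Theorem 4.* Since $\delta\le1/6$, we have

$$\frac1q=\frac{1+\delta}{(1-2\delta)\gamma\beta}\le\frac{1+6\delta}{\gamma\beta}=\frac1{\gamma\beta}+1.$$

Moreover, $\epsilon^{1/f}\ge\epsilon^\beta$ and $C\le8/(\gamma\beta)^2$. So $n_0+b$ obeys the claimed size bound. Replacing $\epsilon$ by $\epsilon/2$ raises $(1-\epsilon^\beta)/(\gamma\beta)$ by at most $\gamma^{-1}\ln2$, so we may run Algorithm 2 with accuracy $\epsilon/2$.

Let $v=\max_jF(\{j\})$. By (SBR), $v\le\mathrm{OPT}_k\le kv/\gamma$, and we may assume $v>0$. Consider the targets $\tau_i=v(1+\epsilon/2)^i$. Call $i$ *successful* if $\tau_i\le kv/\gamma$ and Algorithm 2 returns, within the restart bound, a set of value at least $(1-\epsilon/2)\tau_i$.

By Lemma A.2, every $i$ with $\tau_i\le\mathrm{OPT}_k$ is successful. Binary search with $O(\log\frac{2k}{\gamma\epsilon})$ runs finds a successful $i$ such that $i+1$ is not successful. Then $\tau_{i+1}>\mathrm{OPT}_k$, so the set found for $i$ has value at least

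$$\frac{1-\epsilon/2}{1+\epsilon/2}\,\mathrm{OPT}_k\ge(1-\epsilon)\,\mathrm{OPT}_k.\qquad∎$$

## B Hardness Results

Both proofs use the following standard argument. Let $M$ be a uniformly random $k$-subset of $[d]$, and let $F_M$ be the input. Suppose there is a function $F_0$, independent of $M$, such that

$$\Pr[F_M(S)\ne F_0(S)]\le\pi\qquad\text{for every fixed }S.$$

Fix the random bits of an algorithm that makes $Q$ queries, and run it on $F_0$. With probability at least $1-(Q+1)\pi$, the two functions agree on all its queries and on its output. The run on $F_M$ is then identical. Consequently,

$$\text{achieving a ratio above }\ \frac{\max_{|S|\le s}F_0(S)}{F_M(M)}\ \text{ requires }\ Q+1\ge\frac1{2\pi}. \tag{B.1}$$

In both constructions, $F_M(M)$ does not depend on $M$.

### B.1 Proof of Theorem 5

Set

$$r=\lfloor\rho k\rfloor,\qquad K=k-r,\qquad z_0=\frac{\gamma(s-r)}K,\qquad\beta_1=\frac{1-e^{-z_0}}{z_0}.$$

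As $k\to\infty$, we have $z_0\to\gamma\sigma'$. Choose a constant $\beta'\in[\beta,1]$ such that $\beta'>\lim\beta_1$ and $\gamma\beta'\sigma'\le\alpha(\sigma')+\eta/2$. Let $\lambda=(1-\beta')/(1-\beta_1)$, so that $\beta'=\lambda\beta_1+1-\lambda$. For large $k$, the number $\lambda$ is nonnegative and at most a constant smaller than one.

**A function of two counts.** For integers $0\le m\le K$ and $n\ge0$, define

$$A(m)=\prod_{i=0}^{m-1}\Big(1-\frac\gamma{K-i}\Big),\qquad B(n)=\Big(1-\frac\gamma K\Big)^n,$$

$$G_1=1-A(m)B(n),\qquad G_2=1-A(m)+\frac{\gamma n}K,\qquad G=\lambda G_1+(1-\lambda)G_2.$$

Consider a move from $(m,n)$ to $(m+a,n+b)$, where $a,b\ge0$ and $m+a\le K$. Let $u=a/(K-m)$, with $u=0$ if $a=0$. For $i<K$, the quotient $A(i)/(K-i)$ is nondecreasing, and $A(i)-A(i+1)=\gamma A(i)/(K-i)$. Therefore

$$(1-u)A(m)\le A(m+a)\le(1-\gamma u)A(m). \tag{B.2}$$

For $\ell=1,2$, let $\Gamma_\ell$ be the gain of $G_\ell$ in this move. Let $W_\ell$ be the sum of the $a+b$ single-element gains at $(m,n)$. With $z=\gamma u+\gamma b/K$, we have

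$$W_1=A(m)B(n)z\ \le\ W_2=\gamma uA(m)+\gamma b/K.$$

By (B.2) and $1-\gamma b/K\le B(b)\le e^{-\gamma b/K}$,

$$A(m)B(n)(1-e^{-z})\le\Gamma_1\le W_1/\gamma,\qquad W_2\le\Gamma_2\le W_2/\gamma.$$

So $G$ satisfies (SBR) for every move.

Now suppose $m+a+b\le s-r$. Since $m+a\le K$, we have $u\le(m+a)/K$. Hence $z\le z_0$ and $\Gamma_1\ge\beta_1W_1$. It follows that

$$\lambda\Gamma_1+(1-\lambda)\Gamma_2-\beta'\big(\lambda W_1+(1-\lambda)W_2\big)\ge\lambda(1-\lambda)(1-\beta_1)(W_2-W_1)\ge0.$$

So $G$ satisfies (SPR) for these moves.

**The set function.** For $S\subseteq[d]$, define the counts

$$i(S)=\min\{|S|,r\},\qquad m(S)=(|S\cap M|-r)_+,\qquad n(S)=|S|-i(S)-m(S).$$

Adding an element raises exactly one of them by one and leaves the others unchanged. Let

$$\hat F_M(S)=\gamma\,i(S)/K+G(m(S),n(S)).$$

This function is monotone and normalized. We check the ratios for disjoint $L$ and $S$. If $|L\cup S|\le s$, then $m(L\cup S)+n(L\cup S)\le s-r$, so the corresponding move of $G$ satisfies (SPR).

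*Case 1: $m(L)>0$.* Elements of $M$ raise $m$, and all other elements raise $n$. The required inequalities are exactly those proved for $G$.

*Case 2: $m(L)=0$.* Write $n=n(L)$. We have $G(1,n)=G(0,n+1)$ and $G(0,1)=\gamma/K$. So all elements outside $L$ have the same marginal gain $w=G(0,n+1)-G(0,n)$. Adding $S$ raises $(i,m,n)$ by some $(c,a,b)$ with $a+b+c=|S|$. If $c>0$, then $n=0$ and $w=\gamma/K$. Hence

$$\hat F_M(S\mid L)=cw+G(a,n+b)-G(0,n).$$

This is at most $|S|w/\gamma$. It is at least $\beta'|S|w$ when $|L\cup S|\le s$.

**Truncation.** Let $U=1+\gamma s/K$ and $F_M=\min\{\hat F_M,U\}$. Values on sets of size at most $s$ are unchanged, so (SPR) still holds on them.

Truncation also preserves (SBR). If one of the marginal gains is truncated, it alone is at least the truncated joint gain. Otherwise the marginal gains are unchanged, and the joint gain does not grow. Thus $F_M$ is locally $(\gamma,\beta)$-WM and satisfies (SBR) on all sets.

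**Indistinguishability.** Define $F_0$ in the same way with $M=\emptyset$. Since $n(S)\ge|S|-k$, both $F_M$ and $F_0$ equal $U$ on all sets of size at least

$$N:=k+\frac{KU}{\gamma(1-\lambda)}=O(k).$$

They also agree whenever $|S\cap M|\le r$. For $d\ge N$, we may therefore take

$$\pi=\binom k{r+1}(N/d)^{r+1}\le2^k(N/d)^{\rho k}.$$

Finally, $A(K)\le\exp(-\gamma\sum_{i=1}^K1/i)\to0$ and $G(0,s-r)\to\gamma\beta'\sigma'$. Hence

$$F_M(M)\to\frac{\gamma\rho}{1-\rho}+1,\qquad\max_{|S|\le s}F_0(S)\to\frac{\gamma\rho}{1-\rho}+\gamma\beta'\sigma'.$$

For large $k$, the ratio of the second quantity to the first is below (3). The theorem follows from (B.1) with a sufficiently large $C_0$. ∎

### B.2 Proof of Theorem 6

Let $p=\gamma\beta$ and $\gamma'=(1-p)/\beta$. Since $p\le1/2$, we have $\gamma'\ge\gamma$. We choose the constants $\theta,\zeta,\xi\in(0,1)$ in this order and then let $k\to\infty$. Choose $\theta$ and $\zeta$ so that

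$$\frac{1-(1-p\sigma)^{1/\beta}+\zeta}{1-(1-\theta)^\gamma}<1-(1-p\sigma)^{1/\beta}+\eta. \tag{B.3}$$

The constant $\xi$ will be sufficiently small. Constants in $O(\cdot)$ depend only on $\gamma$, $\beta$, and $\theta$.

**A continuous function.** On the box $\mathcal B=[0,\theta p]\times[0,\theta(1-p)]$, define the smooth functions

$$D(u,v)=\Big(1-\frac up\Big)^{\gamma}\Big(1-\frac v{1-p}\Big)^{\gamma'},\qquad\Phi=1-D.$$

Consider a move from $(u,v)$ by $e=(e_1,e_2)\ge0$ within $\mathcal B$. Let $a=e_1/(p-u)$ and $b=e_2/(1-p-v)$, both of which lie in $[0,1)$. The gain $\Gamma$ of $\Phi$ and its linearization $W=\langle\nabla\Phi(u,v),e\rangle$ are

$$\Gamma=D(u,v)\big(1-(1-a)^\gamma(1-b)^{\gamma'}\big),\qquad W=D(u,v)(\gamma a+\gamma'b).$$

We have

$$1-(1-a)^\gamma(1-b)^{\gamma'}\le a+\max\{1,\gamma'\}\,b\le a+\gamma'b/\gamma.$$

By the weighted AM–GM inequality,

$$(1-a)^\gamma(1-b)^{\gamma'}\le(1-a)^p(1-b)^{1-p}\le1-pa-(1-p)b=1-\beta(\gamma a+\gamma'b).$$

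Together these give

$$\beta W\le\Gamma\le W/\gamma. \tag{B.4}$$

**Smoothing.** Let $t=u+v$, $z=u-pt$, and $h(t)=1-(1-t)^{1/\beta}$. On the line $z=0$, we have $\Phi=h(t)$ and $\partial_u\Phi=\partial_v\Phi=h'(t)$. So $E:=\Phi-h(t)$ and its gradient vanish on this line.

Every $(u,v)\in\mathcal B$ differs by $(z,-z)$ from the point $(pt,(1-p)t)\in\mathcal B$, which lies on the line. Taylor's theorem gives $E=O(z^2)$ and $\nabla E=O(|z|)$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let

$$\chi(z)=\chi_0\big(\xi\ln(|z|/\xi)\big),\qquad\chi(0)=0.$$

Then $\chi=0$ for $|z|\le\delta:=\xi e^{-1/\xi}$, and $\chi=1$ for $|z|\ge\xi$. Both $z\chi'(z)$ and $z^2\chi''(z)$ are $O(\xi)$. By the product rule, $\tilde\Phi:=h(t)+\chi(z)E$ satisfies, entrywise,

$$\nabla\tilde\Phi=\nabla\Phi+O(\xi),\qquad\nabla^2\tilde\Phi=\chi\nabla^2\Phi+(1-\chi)\nabla^2[h(t)]+O(\xi). \tag{B.5}$$

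To absorb these errors, let $\omega=(1-\beta)/4$ and $R(t)=t-\omega t^2$. On $[0,1]$, we have $R'\ge1/2$. For a move of total length $\ell=e_1+e_2\le1$, the linearization of $R$ is $W_R=R'(t)\ell$, and its gain is $\Gamma_R=W_R-\omega\ell^2$. Hence

$$\Gamma_R-\beta W_R\ge\omega\ell,\qquad W_R-\gamma\Gamma_R\ge(1-\gamma)\ell/2. \tag{B.6}$$

**The set function.** Let $H=\tilde\Phi+\zeta R(t)$ and $N=k/(\theta p)$. Define

$$F_M(S)=H\left(\frac{|S\cap M|}N,\ \frac{|S\setminus M|}N\right).$$

Since $d=\lfloor k/p\rfloor$, the argument always lies in $\mathcal B$. We have $F_M(\emptyset)=0$. Both partial derivatives of $H$ are at least $\zeta/2-O(\xi)>0$, so $F_M$ is monotone.

Take disjoint $L$ and $S$, and consider the corresponding move, whose length is $\ell=|S|/N$. For large $k$, each $N\cdot F_M(j\mid L)$ with $j\in S$ is within $\xi$ of the relevant partial derivative of $H$ at the point representing $L$. By (B.5),

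$$\sum_{j\in S}F_M(j\mid L)=W+\zeta W_R+O(\xi\ell),\qquad F_M(S\mid L)=\Gamma+\zeta\Gamma_R+O(\xi\ell).$$

By (B.4) and (B.6), (SPR) holds once $\xi$ is small enough. If $\gamma<1$, the same inequalities give (SBR).

If $\gamma=1$, then $\gamma'\ge1$, and all second partial derivatives of $\Phi$ and of $h(t)$ are nonpositive. By (B.5), those of $H$ are at most $O(\xi)-2\zeta\omega<0$. So $F_M$ is submodular, which gives (SBR). In every case, $F_M$ is globally $(\gamma,\beta)$-WM.

**Indistinguishability.** Let $F_0(S)=h(|S|/N)+\zeta R(|S|/N)$. Then $F_M(S)=F_0(S)$ whenever

$$\big||S\cap M|-p|S|\big|\le\delta N.$$

For fixed $S$, the mean of $|S\cap M|$ is $p|S|+O(1)$. Hoeffding's inequality for sampling without replacement shows that we may take $\pi=e^{-c_1k}$ for large $k$, where $c_1>0$ is independent of $k$.

For large $k$, we have $s/N\le p\sigma$, and hence

$$\max_{|S|\le s}F_0(S)\le1-(1-p\sigma)^{1/\beta}+\zeta.$$

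Taking $\xi\le\theta p(1-p)$ ensures that $\chi=1$ at the point $(\theta p,0)$. Therefore

$$F_M(M)\ge\Phi(\theta p,0)=1-(1-\theta)^\gamma.$$

Since $d=\Theta(k)$, the theorem follows from (B.1) and (B.3). ∎
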